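# Derivative-free solution of uniformly nonsingular systems without Lipschitz Jacobians: the role of the determinant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of evaluations needed to solve $n$ nonlinear equations in $n$ unknowns when no modulus of continuity is assumed for the Jacobian $J$. On a level set of the residual norm, we suppose that $\|J\|\le L$, that $\|J^{-1}\|\le m$, and that $|\det J|$ varies by at most a factor $\Delta$. Let $\kappa=mL$. A randomized nonmonotone direct search method, which is given these bounds, reduces the residual by a factor $\varepsilon$ with an expected number of $O(\Delta n\kappa^2\log^3(2n\kappa\Delta)\log(2/\varepsilon))$ evaluations. It uses only residual norms and $O(n)$ storage, and it tolerates relative errors of order $1/(n\log(e\kappa))$.

Lower bounds are proved for two kinds of information: exact residual norms, and residual vectors with relative error $\delta$. For $\eta\in(0,1)$, $\Delta\le2^n$ and $\kappa\ge(C/\delta)^{4/\eta}$, every randomized method needs $\Delta^{1-\eta}/\kappa$ evaluations, so the exponent of $\Delta$ is optimal. For $\kappa\ge128/\delta$, every deterministic method needs $2^{(n-1)/2}$ evaluations, even when the determinant is constant. For exact norms, both statements hold with $\delta=1/2$. In these models, randomization therefore gives an exponential saving.

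**Keywords:** Nonlinear equations; derivative-free methods; direct search; nonmonotone acceptance; worst-case complexity; Jacobian determinant.

## 1 Introduction

We consider the system of nonlinear equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

where $F$ is continuously differentiable and its Jacobian $J$ cannot be evaluated. Norms are Euclidean, and $f(x)=\|F(x)\|$ is the merit function.

Begiato, Custódio and Gomes-Ruggiero [4] solve (1) by combining spectral residual steps, finite-difference Newton–GMRES and direct search, under nonmonotone acceptance rules. Their two convergence theorems are of different natures. With a continuous Jacobian, the direct search phase yields critical points of $f^2$. With a Lipschitz continuous Jacobian that has a bounded inverse, the Newton phase yields a root. Neither theorem bounds the number of evaluations.

The Lipschitz constant $L_J$ of $J$ is what makes the Newton phase quantitative. If $\|J^{-1}\|\le m$, damped Newton and Gauss–Newton methods need $O(1+m^2L_Jf(x_0))$ iterations to reach their fast local phase [21, 24]. Yet $L_J$ plays no role in the existence of a root or in its sensitivity to the data. Both follow from the bound on $J^{-1}$. This raises the question addressed here: *can a well-conditioned system be solved at a polynomial cost that does not depend on how fast its Jacobian varies?*

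We show that it can, provided that one scalar function of the Jacobian, its determinant, is under control.

**Hypothesis 1** *The starting point satisfies $f(x_0)>0$. On $\mathcal L=\{x: f(x)<4f(x_0)\}$ the Jacobian is nonsingular and*

$$\|J(x)\|\le L,\qquad \|J(x)^{-1}\|\le m. \tag{2}$$

*Moreover, for $x,x'$ in the same connected component of $\mathcal L$,*

$$|\det J(x)|\le\Delta\,|\det J(x')|. \tag{3}$$

We write $\kappa=mL$. Since (2) implies (3) with $\kappa^n$ in place of $\Delta$, we always take $1\le\Delta\le\kappa^n$.

Hypothesis 1 allows the Jacobian to rotate arbitrarily fast. It implies neither monotonicity of $F$ nor convexity of the level sets of $f$. Condition (3) is a real restriction, but it holds with $\Delta$ independent of $n$ in several natural cases:

- volume-preserving maps, including symplectic maps, have $\Delta=1$;
- the time-one map of a vector field $v$ has $\Delta\le\exp(2\sup|\operatorname{div}v|)$;
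- if $J(x)J(x')^{-1}-I$ always has nuclear norm at most $t$, then $\Delta\le e^t$.

We consider two kinds of information. A *norm evaluation* returns $f(x)$ exactly. A *$\delta$-accurate evaluation* returns $\tilde F(x)$, where $\tilde F$ is a fixed Borel map with $\|\tilde F(x)-F(x)\|\le\delta f(x)$. There are three main results.

1. **A polynomial upper bound (Theorem 1).** Under Hypothesis 1, a randomized direct search method halves the residual with $O(\Delta n\kappa^2\log^3(2n\kappa\Delta))$ evaluations in expectation. These may be norm evaluations, or $\delta$-accurate ones with $\delta\le c/(n\log(e\kappa))$.

2. **The factor $\Delta$ is necessary (Theorem 2).** With either kind of information, the exponent of $\Delta$ cannot be lowered in a bound that is polynomial in $n$ and $\kappa$. In the vector case the hard systems have $\kappa$ polynomial in $1/\delta$.

3. **Randomization is necessary (Theorem 3).** Even for $\Delta=1$, deterministic methods need $2^{(n-1)/2}$ norm evaluations if $\kappa\ge256$, and as many $\delta$-accurate evaluations if $\kappa\ge128/\delta$.

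For example, take $\Delta=1$, $\delta=n^{-2}$, $\kappa=128n^2$ and $n$ large. Then $O(n^5\log^3n)$ evaluations suffice, in expectation, to halve the residual. Every deterministic method needs exponentially many in the worst case, and this includes deterministic implementations of the algorithms in [4]. We do not prove a lower bound for exact vector evaluations.

Section 2 reviews earlier work and collects the probabilistic tools. Section 3 describes and analyzes the algorithm. The lower bounds are proved in Section 4, and Section 5 discusses what remains open.

## 2 Complexity bounds and sampling techniques

The usual global complexity bounds for (1) involve a smoothness constant. This is the case for the Newton-type bounds in [21, 24] and for the bounds of Grapiglia and Chorobura [11] for methods related to DF-SANE [19]. Lower bounds for Gauss–Newton methods were recently given by Yudin and Gasnikov [28]. For general Lipschitz systems, even those for which Brouwer's theorem guarantees a root, the cost is exponential in $n$ [13].

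In smooth minimization, random polling saves a factor $n$ over deterministic direct search [12]. When $F$ is affine, random search on $f^2$ needs $O(n\kappa^2\log(1/\varepsilon))$ evaluations [22]. Up to logarithms, Theorem 1 extends this bound to all systems that satisfy Hypothesis 1 with $\Delta$ bounded.

For Lipschitz objectives, Goldstein stationary points can be found with polynomially many evaluations [18], and randomization is needed for dimension-free bounds with gradients [15]. Such points need not have a small residual: the origin is one for the systems of Section 4.1.

Our method samples from a density proportional to $\exp(-f^2/2\tau^2)$ and then decreases $\tau$. Annealing has been analyzed for convex and approximately convex objectives [16, 5], and through logarithmic Sobolev inequalities for smooth nonconvex ones [25]. The stability of these inequalities under Lipschitz maps and bounded perturbations is a familiar tool in sampling [27]. The closest geometric precedent that we know is [1]. It analyzes hit-and-run on measure-preserving bi-Lipschitz images of convex bodies, under a curvature condition.

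The sampling mechanism used below is not new. It is the proximal sampler of Lee, Shen and Tian [20], with the entropy analysis of Chen, Chewi, Salim and Wibisono [6]. Its two-point rejection step follows Gopi, Lee and Liu [10] and Fan, Yuan and Chen [9]. Our contribution is to derive from these tools a solver for (1), under level-set hypotheses and with inexact values, and to prove the accompanying lower bounds. The gap between Theorems 1 and 3 is analogous to the one known for the volume of a convex body [8, 3].

A probability measure $\mu$ satisfies $\mathrm{LSI}(A)$ if

$$\int g^2\log g^2\,d\mu\le2A\int\|\nabla g\|^2d\mu$$

for all locally Lipschitz $g$ with $\int g^2d\mu=1$. We use the following standard facts [2], where $Z$ is a standard Gaussian vector in $\mathbb R^n$.

- **(F1)** The law $N(0,\tau^2I)$ conditioned on a ball satisfies $\mathrm{LSI}(\tau^2)$.
- **(F2)** If $\mu$ satisfies $\mathrm{LSI}(A)$, its image under an $m$-Lipschitz map satisfies $\mathrm{LSI}(m^2A)$, and $\mu*N(0,tI)$ satisfies $\mathrm{LSI}(A+t)$.
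- **(F3)** If $\nu$ satisfies $\mathrm{LSI}(A)$ and $\sup(d\mu/d\nu)\le R\inf(d\mu/d\nu)$, then $\mu$ satisfies $\mathrm{LSI}(RA)$ [14].
- **(F4)** If $g$ is $\ell$-Lipschitz and $\mathbb Eg(Z)=0$, then $\mathbb Ee^{tg(Z)}\le e^{t^2\ell^2/2}$ and $\mathbb P(|g(Z)|>s)\le2e^{-s^2/(2\ell^2)}$.

Since $\mathbb Ee^{3\|Z\|^2/8}=2^n$, we also have

$$\mathbb P(\|Z\|^2\ge s)\le2^ne^{-3s/8}. \tag{4}$$

Given $\mu$ and $\sigma>0$, let $\mu^y$ be the probability measure proportional to $e^{-\|z-y\|^2/2\sigma^2}\mu(dz)$. A *proximal step* from $z$ draws $y=z+\sigma Z$ and then draws a new point from $\mu^y$. It leaves $\mu$ invariant. The next lemma is contained in the analysis of [6]. Here $\mathrm{KL}$ denotes relative entropy.

**Lemma 2.1** *Let $\mu$ have compact support and satisfy $\mathrm{LSI}(A)$. Let $\mu_0$ have a bounded density with respect to $\mu$, and let $\mu_k$ be the law after $k$ proximal steps from $\mu_0$. Then*

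$$\mathrm{KL}(\mu_k\|\mu)\le(1+\sigma^2/A)^{-k}\,\mathrm{KL}(\mu_0\|\mu).$$

**Proof** For $t>0$, let $p_t$ and $q_t$ be the densities of $\mu_0*N(0,tI)$ and $\mu*N(0,tI)$, and let $H(t)=\mathrm{KL}(p_t\|q_t)$. Both densities are smooth and positive, have Gaussian tails, and solve the heat equation. Integration by parts and (F2) give

$$H'(t)=-\tfrac12\int\|\nabla\log(p_t/q_t)\|^2p_t\le-\frac{H(t)}{A+t}.$$

Applying one Markov kernel to both measures does not increase relative entropy, so $H(t)\le\mathrm{KL}(\mu_0\|\mu)$ for all $t$. Integrating from $t\downarrow0$ gives $H(\sigma^2)\le(1+\sigma^2/A)^{-1}\mathrm{KL}(\mu_0\|\mu)$. The kernel $y\mapsto\mu^y$ takes $p_{\sigma^2}$ to $\mu_1$ and $q_{\sigma^2}$ to $\mu$, so $\mathrm{KL}(\mu_1\|\mu)\le H(\sigma^2)$. The result follows by induction. ∎

## 3 A randomized direct search algorithm for systems of nonlinear equations

The algorithm has access to a Borel function $\tilde f$ such that

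$$|\tilde f(x)-f(x)|\le\delta f(x). \tag{5}$$

This covers norm evaluations, with $\delta=0$, and $\delta$-accurate evaluations, with $\tilde f=\|\tilde F\|$. Define

$$\lambda=100\log(2n\kappa\Delta),\qquad b=200\big(n\log(e\kappa)+\lambda\big),\qquad K=\lceil1300\,\Delta\kappa^2b\lambda^2\rceil. \tag{6}$$

The constants have not been optimized. Since $\Delta\le\kappa^n$, we have $b=O(n\log(e\kappa))$. Also $\lambda\ge69$, $b\le400n\kappa\lambda$ and $K\le5.3\cdot10^5\lambda^3e^{0.03\lambda}$, which give

$$b\,e^{-\lambda}\le\tfrac1{50},\qquad10Ke^{-\lambda/2}\le\tfrac1{10}. \tag{7}$$

Algorithm 3.1 tries to halve the residual. All its random draws are independent.

**Algorithm 3.1** *Random Poll*

*Input parameters:* $x\in\mathbb R^n$, $r=\tilde f(x)>0$, $L$, *and* $\lambda,b,K$ *from (6).*

1. *Set* $\tau=r/\sqrt b$ *and* $\sigma=r/(18bL\sqrt\lambda)$. *Draw* $z_0$ *uniformly from* $x+[-\tau/L,\tau/L]^n$ *and set* $k=1$.

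2. *Draw the poll center* $y_k$ *from* $N(z_{k-1},\sigma^2I)$.

3. *(Poll) If* $80K$ *polls have already been made, return* $x$. *Else, draw* $z',z''$ *from* $N(y_k,\sigma^2I)$, *and draw* $\xi$ *from the exponential distribution with mean one.*

4. *If*
$$\tilde f(z')^2\le\tilde f(z'')^2+2\tau^2\xi-2\tau^2, \tag{8}$$
*set* $z_k=z'$. *Else, go to Step 3.*

5. *If* $k<K$, *set* $k=k+1$ *and go to Step 2.*

6. *If* $\tilde f(z_K)\le r/2$, *return* $z_K$. *Else, return* $x$.

**Remark 1** Test (8) has the three ingredients of the nonmonotone rule in [19, 4]: a reference value, a positive tolerance and a required decrease. Here the reference value comes from a second poll point and the tolerance is random. A failed poll does not reduce the step size.

The complete method, which we call **RDS**, repeats this procedure. It stores a fixed number of vectors.

**Algorithm 3.2** ***RDS***

*Input parameters:* $x_0\in\mathbb R^n$, $\varepsilon\in(0,1)$, $L$, $\kappa$ *and* $\Delta$.

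1. *Set* $j=0$.

2. *If* $\tilde f(x_j)\le\varepsilon\tilde f(x_0)/2$, *return* $x_j$.

3. *Compute* $x_{j+1}$ *by Algorithm 3.1 with* $x=x_j$. *Set* $j=j+1$ *and go to Step 2.*

### 3.1 Convergence Analysis

We start with the level-set form of Hadamard's theorem. It does not use (3).

**Lemma 3.1** *Assume (2), and let $\Omega$ be a connected component of $\{f<t\}$, where $t\le4f(x_0)$.*

1. *$F$ is a diffeomorphism from $\Omega$ onto the ball $\{\|v\|<t\}$, and its inverse $G$ is $m$-Lipschitz.*
2. *If $z\in\Omega$ and $f(z)+Ls<t$, then the closed ball of center $z$ and radius $s$ lies in $\Omega$, and $F$ is $L$-Lipschitz on it.*

**Proof** On $\Omega$ the map $F$ is a local diffeomorphism. A partial lift of a $C^1$ path in the ball has speed at most $m$ times that of the path. It therefore has a limit at the end of its interval of definition. At this limit $f<t$, so the limit lies in $\Omega$ and the lift can be continued. Hence all such paths lift, and $F|_\Omega$ is a covering of the ball (see [23, Section 5.3]). The ball is simply connected, so $F|_\Omega$ is a diffeomorphism. It is also convex, so $\|DG\|\le m$ gives the Lipschitz bound.

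For part 2, follow a segment from $z$. While it stays in $\Omega$, the function $f$ grows at rate at most $L$. So $f$ cannot reach $t$ within length $s$. ∎

In the next three propositions we assume Hypothesis 1 and (5) with $\delta\le1/(60b)$. We fix an input $x$ of Algorithm 3.1 with $0<r\le\tilde f(x_0)$, so that $3r\le4f(x_0)$. Let $\Omega$ be the component of $\{f<3r\}$ that contains $x$, and put

$$U=\frac{f^2}{2\tau^2},\qquad V=\frac{\tilde f^2}{2\tau^2}.$$

On $\Omega$ we have

$$U<\tfrac92b,\qquad|V-U|\le3\delta U\le\tfrac14. \tag{9}$$

Let $\mu$ be the probability measure with density proportional to $e^{-V}\mathbf 1_\Omega$, and let $\mu_0$ be the law of $z_0$. Proposition 3.1 is the only place where the determinant condition is used.

**Proposition 3.1**

1. *$\mu$ satisfies $\mathrm{LSI}(2\Delta m^2\tau^2)$.*
2. *$\mu(f\ge ar)\le\exp(b/100-3a^2b/8)$ for $0<a<3$.*
3. *$\mu_0\le e^{0.7b}\mu$.*

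**Proof** Condition $N(0,\tau^2I)$ on $\{\|v\|<3r\}$, and let $\nu$ be the image of this law under $G$. By (F1), (F2) and Lemma 3.1, $\nu$ satisfies $\mathrm{LSI}(m^2\tau^2)$. Its density is proportional to $e^{-U}|\det J|\mathbf 1_\Omega$. By (3) and (9), the supremum and the infimum of $d\mu/d\nu$ differ by a factor of at most $e^{1/2}\Delta\le2\Delta$. Part 1 follows from (F3).

The same comparison gives $\mu\le2\Delta\nu\le2\kappa^n\nu$. Conditioning on a centered ball does not increase the tail probabilities of the norm. Hence (4) gives

$$\mu(f\ge ar)\le2(2\kappa)^ne^{-3a^2b/8},$$

and $2(2\kappa)^n\le e^{b/100}$. This is part 2.

The cube of Step 1 lies within distance $\tau\sqrt n/L$ of $x$. By Lemma 3.1 it is contained in $\Omega$, and on it $f\le r/(1-\delta)+\tau\sqrt n\le1.1r$. So $V\le0.605b+1/4$ there. Changing variables and using $|\det DG|\le m^n$,

$$\int_\Omega e^{-V}\le e^{1/4}m^n(2\pi\tau^2)^{n/2}.$$

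The cube has volume $(2\tau/L)^n$. Therefore

$$\frac{d\mu_0}{d\mu}\le e^{0.605b+1/2}\big(\kappa\sqrt{\pi/2}\big)^n\le e^{0.7b}.$$
∎

Call $y$ a *good center* if $y\in\Omega$ and $f(y)\le5r/2$. We next show that polling at a good center almost produces a sample from $\mu^y$.

**Proposition 3.2** *At a good center $y$, each poll is accepted with probability at least $1/8$. If polls are repeated until one is accepted, the law of the accepted point is within $8e^{-\lambda/2}$ of $\mu^y$ in total variation.*

**Proof** Let $\gamma=N(y,\sigma^2I)$, and let $D$ be the closed ball of center $y$ and radius $4\sigma\sqrt b$. Since $4L\sigma\sqrt b<r/2$, Lemma 3.1 gives $D\subset\Omega$. On $D$ the function $U$ is Lipschitz with constant $3rL/\tau^2=3bL/r$. Extend $U|_D$ to a function $\hat U$ on $\mathbb R^n$ with the same constant. Then $Z\mapsto\hat U(y+\sigma Z)$ is Lipschitz with constant $\ell=1/(6\sqrt\lambda)$.

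Put $\bar U=\int\hat U\,d\gamma$ and $T=\{z\in D:|U(z)-\bar U|\le1/4\}$. By (4) and (F4),

$$\gamma(D^c)\le2^ne^{-6b},\qquad\gamma(T^c)\le3e^{-\lambda}. \tag{10}$$

By (9), $|V-\bar U|\le1/2$ on $T$. Since $T$ is not empty, $\bar U\le9b/2+1/4$. Let $\mu_T$ be the probability measure proportional to $e^{-V}\mathbf 1_T\,\gamma$. We compare both laws with $\mu_T$.

Test (8) reads $\xi\ge V(z')-V(z'')+1$. If $z',z''\in T$, the right-hand side lies in $[0,2]$, and the probability of acceptance is exactly

$$e^{-1}e^{V(z'')}e^{-V(z')}\ge e^{-2}. \tag{11}$$

So a poll is accepted with probability at least $e^{-2}(1-6e^{-\lambda})\ge1/8$. Because (11) is a product, $z'$ has law $\mu_T$ conditionally on acceptance and on $z',z''\in T$. Conditionally on acceptance alone, the event $z',z''\in T$ fails with probability at most $48e^{-\lambda}$. The law of the accepted point is thus within $48e^{-\lambda}$ of $\mu_T$.

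The measure $\mu^y$ is proportional to $w\gamma$, where $w=e^{\bar U-V}\mathbf 1_\Omega$. From (9), (10), (F4), the Cauchy–Schwarz inequality and $V\ge0$, we obtain

$$\int_Tw\,d\gamma\ge e^{-1/2}(1-3e^{-\lambda})\ge\tfrac12,$$

$$\int_{D\setminus T}w\,d\gamma\le e^{1/4}e^{\ell^2}\sqrt{3e^{-\lambda}}\le2.3\,e^{-\lambda/2},$$

$$\int_{D^c}w\,d\gamma\le e^{9b/2+1/4}\,2^ne^{-6b}\le e^{-\lambda}.$$

Hence $\mu^y(T^c)\le7e^{-\lambda/2}$. This is the distance between $\mu^y$ and $\mu_T$, since $\mu_T$ is $\mu^y$ conditioned on $T$. Finally, $48e^{-\lambda}\le e^{-\lambda/2}$. ∎

**Proposition 3.3** *Algorithm 3.1 makes at most $160K$ evaluations. With probability at least $2/3$, it returns a point at which $\tilde f\le r/2$.*

**Proof** Each poll makes two evaluations, which proves the first claim.

Let $\bar z_0,\bar z_1,\dots$ be the chain of exact proximal steps for $\mu$, started from $\mu_0$. Denote its centers by $\bar y_k$ and the law of $\bar z_k$ by $\mu_k$. Since $\mu$ is invariant, Proposition 3.1 gives $\mu_k\le e^{0.7b}\mu$ for all $k$, and then

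$$\mathbb P\big(f(\bar z_k)\ge2r\big)\le e^{(0.7+0.01-1.5)b}\le e^{-\lambda}.$$

If $f(\bar z_{k-1})<2r$ and $\|\bar y_k-\bar z_{k-1}\|\le4\sigma\sqrt b$, then $\bar y_k$ is good by Lemma 3.1. Using (4), each $\bar y_k$ is good except with probability at most $2e^{-\lambda}$.

For $A=2\Delta m^2\tau^2$ we have $\sigma^2/A=1/(648\Delta\kappa^2b\lambda)$. Lemma 2.1, the bound $\mathrm{KL}(\mu_0\|\mu)\le b$, (6) and (7) give

$$\mathrm{KL}(\mu_K\|\mu)\le b\,e^{-K\sigma^2/(2A)}\le b\,e^{-\lambda}\le\tfrac1{50}.$$

By Pinsker's inequality, $\mu_K$ is within $1/10$ of $\mu$ in total variation. Part 2 of Proposition 3.1, with $a=1/3$, now yields

$$\mathbb P\big(f(\bar z_K)\ge r/3\big)\le\tfrac1{10}+e^{-\lambda}. \tag{12}$$

Consider Algorithm 3.1 without the limit on the number of polls, and couple it with the exact chain as follows. Both use the same initial point and the same Gaussian increments for the centers. At a common good center, the next points are coupled according to Proposition 3.2. The probability that one of the first $K$ centers is not good, or that the two chains separate, is at most

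$$K\big(2e^{-\lambda}+8e^{-\lambda/2}\big)\le\tfrac1{10},$$

by (7). The expected number of polls made at good centers is at most $8K$. So this number reaches $80K$ with probability at most $1/10$.

Outside these two events and the event in (12), the limit on polls is not reached and $f(z_K)<r/3$. Then $\tilde f(z_K)\le r/2$. The three events have total probability at most $3/10+e^{-\lambda}<1/3$. ∎

We can now state the main result.

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $F$ be continuously differentiable and satisfy Hypothesis 1, and let (5) hold with $\delta\le c/(n\log(e\kappa))$. Then Algorithm 3.2 (RDS) terminates with probability one, at a point $x$ with $f(x)\le\varepsilon f(x_0)$. Its expected number of evaluations is at most*

$$C\,\Delta\,n\,\kappa^2\,\log^3(2n\kappa\Delta)\,\log(2/\varepsilon). \tag{13}$$

**Proof** Since $b=O(n\log(e\kappa))$, we can choose $c$ so that $\delta\le1/(60b)$. The values $\tilde f(x_j)$ do not increase, so Proposition 3.3 applies to every call of Algorithm 3.1. Given the past, each call halves $\tilde f$ with probability at least $2/3$. The expected number of calls is therefore at most $\frac32\lceil\log_2(2/\varepsilon)\rceil$. Each call costs at most $160K$ evaluations, and (13) follows from (6). At termination,

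$$f(x)\le\frac{\varepsilon(1+\delta)}{2(1-\delta)}f(x_0)\le\varepsilon f(x_0).$$
∎

**Remark 2** The analysis uses differentiability only through Lemma 3.1 and the change of variables formula. Theorem 1 therefore holds, with the same proof, for an $L$-Lipschitz homeomorphism of $\mathbb R^n$ that has an $m$-Lipschitz inverse and satisfies (3) almost everywhere.

With exact vector evaluations, the determinant only needs to be controlled locally.

**Corollary 3.1** *Assume Hypothesis 1, but with (3) required only when $\|x-x'\|\le h$, for a known $h>0$. Using exact values of $F$, a point with $f(x)\le\varepsilon f(x_0)$ can be found with an expected number of evaluations*

$$O\Big(\Delta n\kappa^2\log^3(2n\kappa\Delta)\Big[\frac{mf(x_0)}h+\log\frac2\varepsilon\Big]\Big).$$

**Proof** Let $\rho=\min\{h/(16m),f(x_0)/3\}$, $p=\lceil f(x_0)/\rho\rceil$ and $v_j=(1-j/p)F(x_0)$. Suppose that $\|F(x^j)-v_j\|\le\rho$, which holds for $x^0=x_0$. Then $\|F(x^j)-v_{j+1}\|\le2\rho$.

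For the map $F-v_{j+1}$ and the starting point $x^j$, the level set in Hypothesis 1 is contained in $\{\|F-v_{j+1}\|<8\rho\}\subset\mathcal L$. By Lemma 3.1, its components have diameter at most $16m\rho\le h$. Hence either $F(x^j)=v_{j+1}$, or Theorem 1 applies with $\varepsilon=1/2$. In both cases we obtain $x^{j+1}$. After $p$ steps $f(x^p)\le\rho$, and one more application of Theorem 1 gives the required accuracy. ∎

If $J$ is $L_J$-Lipschitz on $\mathcal L$, one may take $h=1/(nmL_J)$ and $\Delta\le e$. In general, Corollary 3.1 replaces the modulus of continuity of the matrix $J$ by that of the scalar $\log|\det J|$.

## 4 Lower bounds for systems of nonlinear equations

Throughout this section $n\ge2$ and $x_0=0$. Let $\mathcal F(n,\kappa,\Delta)$ be the class of $C^\infty$ diffeomorphisms of $\mathbb R^n$ that have $f(0)=1$ and satisfy (2) and (3) on all of $\mathbb R^n$, with $mL\le\kappa$. Their Jacobians are Lipschitz on bounded sets, but the class places no bound on the Lipschitz constants.

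A method chooses each point as a measurable function of the earlier answers and, if it is randomized, of a random seed. Its storage and arithmetic are unrestricted. It may be given $m$, $L$ and $\Delta$, which are common to all members of each hard family below. With $\delta$-accurate evaluations, it must work for every admissible $\tilde F$.

A method *succeeds within $N$ evaluations* if $f<1$ at one of the first $N$ points it evaluates. Thus any reduction of the residual counts as a success. By Markov's inequality, the bounds for success probability $1/2$ also bound the expected cost, up to a constant factor.

If $u$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, $x\ne0$ and $\theta\le\pi/2$, then

$$\mathbb P\big(\angle(x,u)\le\theta\big)\le\tfrac12\sin^{d-1}\theta. \tag{14}$$

Indeed, the convex hull of the cap lies in a half-ball of radius $\sin\theta$ with the same base, so the cap has no more area than that hemisphere.

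### 4.1 Randomized methods

We hide the descent region in a narrow cone, a familiar device in lower bounds for inexact optimization (see, for example, [26]). Here the construction must come from a diffeomorphism whose determinant ratio is not much larger than the reciprocal of the cone's solid angle.

**Lemma 4.1** *Let $d\ge2$, $0<\theta\le\delta\le1/2$ and $\rho>0$, and let $u\in\mathbb R^d$ be a unit vector. Define*

$$E_u=\{x\ne0:\ \|x\|<\rho\ \text{ or }\ \angle(x,u)<\theta\}.$$

*There is a $C^\infty$ diffeomorphism $F_u$ of $\mathbb R^d$ with the following properties, where $C\ge1$ is an absolute constant.*

1. *$\|DF_u\|$ and $\|(DF_u)^{-1}\|$ are at most $C\theta^{-2}$.*
2. *The ratio of any two values of $|\det DF_u|$ is at most $(720/(\delta\theta))^{d-1}$.*
3. *For $x\notin E_u$, we have $\|F_u(x)\|=1+\|x\|$ and $\|F_u(x)-(1+\|x\|)e_1\|\le\delta(1+\|x\|)$.*

**Proof** Write $x=r(\cos\varphi\,u+\sin\varphi\,\omega)$, with $\varphi\in[0,\pi]$ and $\omega$ a unit vector orthogonal to $u$. We compose a radial map with an angular one. Jacobians are written in the orthonormal frames of these coordinates. Fix a smooth nondecreasing function $s(r)$ that vanishes near $0$, equals $1$ for $r\ge\rho$, and satisfies $rs'(r)\le1$.

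*The angular map.* Round the corner of the polygon through $(0,0)$, $(0.45\theta,\pi-\delta)$ and $(\pi,\pi)$. This gives a smooth bijection $\Phi$ of $[0,\pi]$, affine near both ends, with

$$\delta/4\le\Phi'\le8/\theta,\qquad\Phi(\theta/2)\ge\pi-\delta.$$

Put $\Phi_r(\varphi)=\varphi+s(r)(\Phi(\varphi)-\varphi)$ and $S(r,\varphi,\omega)=(r,\Phi_r(\varphi),\omega)$. The map $S$ is the identity near the origin. It is smooth along the axis because $\Phi_r$ is affine near $0$ and $\pi$.

The Jacobian of $S$ is triangular. Its diagonal entries are $1$, $\partial_\varphi\Phi_r$, and $d-2$ copies of $\sin\Phi_r/\sin\varphi$. Its only off-diagonal entry is $rs'(r)(\Phi-\varphi)$, of modulus at most $\pi$. The function $\Phi_r$ fixes $0$ and $\pi$ and has slope in $[\delta/4,8/\theta]$. Moreover, $\sin\varphi/\min\{\varphi,\pi-\varphi\}\in[2/\pi,1]$. So the last $d-1$ diagonal entries lie in $[\delta/(2\pi),4\pi/\theta]$. Thus $S$ is a diffeomorphism with $\|DS\|=O(1/\theta)$, $\|(DS)^{-1}\|=O(1/\delta)$ and determinant ratio at most $(8\pi^2/(\delta\theta))^{d-1}$.

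*The radial map.* Let $\chi:[0,\pi]\to[0,1]$ be smooth, zero on $[0,\theta/2]$ and one on $[\theta,\pi]$, with $|\chi'|\le4/\theta$. Put $q=1-\chi\,(1+\cos\Phi)$. Then $q$ defines a smooth function on the unit sphere, with $7/8\le q\le1$ and $|q'|\le5/\theta$. For $\varphi\ge\theta$ we have $q=-\cos\Phi$.

Let $R(r,\varphi)=\sqrt{q^2+2r+r^2}-q$, so that

$$1+R^2+2qR=(1+r)^2. \tag{15}$$

From (15),

$$r\le R\le2r,\qquad\partial_rR=\frac{1+r}{R+q}\in[1,2],\qquad|\partial_\varphi R|=\frac{|q'|R}{R+q}\le\frac{20r}\theta.$$

Define $W(r,\varphi,\omega)=(r+s(r)(R-r),\varphi,\omega)$. Its Jacobian is triangular, with diagonal entries in $[1,3]$ and one off-diagonal entry of modulus at most $20/\theta$. So $W$ is a smooth diffeomorphism with $\|(DW)^{\pm1}\|=O(1/\theta)$ and determinant ratio at most $3^d\le9^{d-1}$.

*The composition.* Choose an orthogonal matrix $Q$ with $Qu=-e_1$, and set

$$F_u(x)=Q\big(S(W(x))-u\big).$$

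Parts 1 and 2 follow from the bounds above, since $\theta\le\delta$ and $72\pi^2<720$.

Part 3 is clear at $x=0$. If $r\ge\rho$ and $\varphi\ge\theta$, then $S(W(x))$ has length $R$ and makes the angle $\Phi(\varphi)$ with $u$. By (15), $\|F_u(x)\|=1+r$. Since $S(W(x))$ is within angle $\delta$ of $-u$, so is $S(W(x))-u$. Hence $F_u(x)$ is within angle $\delta$ of $e_1$. ∎

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $0<\eta<1$, $0<\delta\le1/2$, $\kappa\ge(C_0/\delta)^{4/\eta}$ and $1\le\Delta\le2^n$. Suppose that a randomized method uses norm evaluations or $\delta$-accurate evaluations, and succeeds within $N$ evaluations with probability at least $1/2$ on every member of $\mathcal F(n,\kappa,\Delta)$. Then*

$$N\ge\Delta^{1-\eta}/\kappa.$$

**Proof** Let $\theta=(\delta/720)^{1/\eta}$, so that $720/(\delta\theta)=\theta^{-(1+\eta)}$. Choose $C_0$ so that $\kappa\ge C^2\theta^{-4}$, with $C$ from Lemma 4.1. Let $d$ be the largest integer with $\theta^{-(1+\eta)(d-1)}\le\Delta$. Then $1\le d\le n$, and

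$$\tfrac14\theta^{1-d}\ge\tfrac14\theta\,\Delta^{1/(1+\eta)}\ge\Delta^{1-\eta}/\kappa.$$

It suffices to prove $N>\theta^{1-d}/4$. This is trivial for $d=1$, so let $d\ge2$.

Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$. In a reference run, answer the method's first $N$ queries with

$$F_*(x)=\big((1+\|x'\|)e_1,\ x''\big),$$

or with $\|F_*(x)\|$ in the case of norm evaluations. Each realization has finitely many queries. Hence there is $\rho>0$ such that, with probability at least $7/8$, no query has $0<\|x'\|<\rho$.

Let $u$ be uniform on the sphere and independent of the seed. By (14), some query of the reference run has $x'\in E_u$ with probability at most $1/8+N\theta^{d-1}$. If $N\le\theta^{1-d}/4$, we can fix $u$ so that this probability is at most $3/8$.

By Lemma 4.1, the map $F(x)=(F_u(x'),x'')$ belongs to $\mathcal F(n,\kappa,\Delta)$. When $x'\notin E_u$,

$$f(x)=\|F_*(x)\|\ge1,\qquad\|F_*(x)-F(x)\|\le\delta f(x).$$

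So an admissible $\tilde F$ is obtained by taking $F_*$ when $x'\notin E_u$ and $F$ otherwise. With probability at least $5/8$, the run on $F$ coincides with the reference run and finds no point with $f<1$. This is a contradiction. ∎

Algorithm 3.1 uses merit values above the initial one. The next result shows that this cannot be avoided. It applies to every monotone direct search method that is driven only by accepted values and by the failure of the other polls, whatever its directions and step sizes.

**Proposition 4.1** *Suppose that a randomized method observes only $\min\{f(x),1\}$, and succeeds within $N$ evaluations with probability at least $1/2$ on every member of $\mathcal F(n,9,1)$. Then $N>\frac14(5/3)^{n-1}$.*

**Proof** Write $x=au+w$, with $\|u\|=1$ and $w\perp u$. Let

$$F(x)=x+\Big(1+2\sqrt{\rho^2+\|w\|^2}-2\rho\Big)u.$$

Then $f(0)=1$, $\det J=1$ and $\|J^{\pm1}\|\le3$. If $f(x)<1$, then $x\ne0$ and $a+2\|w\|<2\rho$. Hence either $0<\|x\|<10\rho$, or $a<0$ and $\|w\|<\frac35\|x\|$.

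Argue as in Theorem 2, with a reference run in which every answer is $1$. For suitable $\rho$ and $u$, the probability of success is at most $1/8+N(3/5)^{n-1}$. ∎

### 4.2 Deterministic methods

Against a deterministic method, the system can be chosen after the queries are known. We need a simple interpolation result.

**Lemma 4.2** *An $\ell$-Lipschitz map from a finite subset of $\mathbb R^p$ to $\mathbb R^q$ has a $C^\infty$ extension to $\mathbb R^p$ that is $(\ell+1)$-Lipschitz.*

**Proof** Take an $\ell$-Lipschitz extension by Kirszbraun's theorem, and mollify it. Correct its values at the given points with multiples of fixed smooth bumps that have disjoint supports. The corrections tend to zero with the mollification radius. ∎

**Theorem 3** *Let $0<\delta\le1/2$ and $\kappa\ge128/\delta$. Suppose that a deterministic method uses norm evaluations or $\delta$-accurate evaluations, and succeeds within $N$ evaluations on every member of $\mathcal F(n,\kappa,1)$. Then*

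$$N\ge2^{(n-1)/2}.$$

**Proof** Suppose that $N<2^{(n-1)/2}$. Answer each query $x$ with $(1+\|x\|)e_1$, or with $1+\|x\|$ in the case of norm evaluations. Let $X$ consist of the origin and the first $N$ queries.

The set $X$ has at most $N^2$ pairs of distinct points. By (14), a random unit vector lies within angle $\pi/6$ of a given line with probability at most $2^{1-n}$. So some unit vector $u$ makes an angle greater than $\pi/6$ with every line through two points of $X$. Writing $x=au+w$ with $w\perp u$, we have

$$\|w-w'\|\ge\tfrac12\|x-x'\|\qquad(x,x'\in X). \tag{16}$$

Put $t=\delta/2$ and $A(x)=\sqrt{(1+\|x\|)^2-t^2\|w\|^2}$. This function is Lipschitz with constant at most $(1+t^2)/\sqrt{1-t^2}\le2$. By (16), the assignment $w\mapsto A(x)-a$, for $x\in X$, is well defined and $6$-Lipschitz. Let $g$ be a smooth $7$-Lipschitz extension of it to $u^\perp$. Choose an orthogonal matrix $Q$ with $Qu=e_1$, and define

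$$F(x)=Q\big((a+g(w))u+tw\big).$$

This is a smooth diffeomorphism with $|\det J|=t^{n-1}$, $\|J\|\le8$ and $\|J^{-1}\|\le8/t$.

For $x\in X$ we have $F(x)=Q(A(x)u+tw)$. Therefore

$$f(x)=1+\|x\|,\qquad\|F(x)-(1+\|x\|)e_1\|\le2t\|w\|\le\delta f(x).$$

So $F\in\mathcal F(n,128/\delta,1)$, all the answers given are admissible for $F$, and no query has $f<1$. This is a contradiction. ∎

For norm evaluations and fixed $\kappa\ge256$, the exponential order is sharp. By Lemma 3.1, a root lies within distance $mf(x_0)$ of $x_0$. A net of this ball with at most $(1+4\kappa)^n$ points therefore contains a point with $f\le f(x_0)/2$.

For exact vector evaluations we have the following weaker statement. Its proof is Klee's extension trick [17], preceded by random rotations.

**Proposition 4.2** *Let $F$ be continuously differentiable, with $\|J^{-1}\|\le1$ and $\|J\|\le\kappa$ on $\mathbb R^n$. Let $X$ be a set of at most $e^{n/14}$ points. Then there is a $C^\infty$ diffeomorphism $\hat F$ that equals $F$ on $X$ and satisfies $|\det D\hat F|=1$ and $\|(D\hat F)^{\pm1}\|\le100\kappa$.*

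**Proof** By Hadamard's theorem, $\|x-x'\|\le\|F(x)-F(x')\|\le\kappa\|x-x'\|$. A random orthogonal projection of rank $k\ge n/3$ leaves a given vector with less than a quarter of its length with probability at most $e^{-n/7}$. This follows from the bound $\mathbb P(\|Pv\|^2\le\beta k\|v\|^2/n)\le e^{k(1-\beta+\log\beta)/2}$ of [7], with $\beta=3/16$.

Split $\mathbb R^n=\mathbb R^{\lfloor n/2\rfloor}\times\mathbb R^{\lceil n/2\rceil}$. After suitable rotations of the domain and the range, the points $x_i=(u_i,v_i)$ of $X$ and their images $F(x_i)=(p_i,q_i)$ satisfy

$$\|u_i-u_j\|\ge\tfrac14\|x_i-x_j\|,\qquad\|q_i-q_j\|\ge\tfrac14\|F(x_i)-F(x_j)\|.$$

By Lemma 4.2, there are smooth maps $g$ and $h$, with Lipschitz constants $4\kappa+5$ and $9$, such that $g(u_i)=q_i-v_i$ and $h(q_i)=p_i-u_i$. Let $\hat F$ be the shear $(u,v)\mapsto(u,v+g(u))$ followed by the shear $(u,q)\mapsto(u+h(q),q)$. It interpolates $F$ on $X$ and has determinant one. Its Jacobian and inverse Jacobian have norm at most $10(4\kappa+6)\le100\kappa$. ∎

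Suppose that a deterministic method with exact vector values solves all such volume-preserving systems with at most $e^{n/14}$ evaluations, counting the initial and the returned point. Apply Proposition 4.2 to its queries on $F$. It follows that the method solves $F$ at the same cost, whatever the determinant of $F$. Up to a polynomial change in the condition number, condition (3) is thus of no help to deterministic methods within this budget.

## 5 Final remarks

Theorem 1 shows that a uniformly nonsingular system with a bounded Jacobian and a polynomially bounded determinant ratio can be solved at a cost polynomial in $n$, $\kappa$ and $\log(1/\varepsilon)$, however fast its Jacobian varies. The method builds no linear model of $F$. Direct search, which serves as a safeguard in [4], thus has a global guarantee of its own once it is randomized and allowed to ascend.

For norm evaluations, three features of this result are necessary: the essentially linear dependence on $\Delta$ (Theorem 2), randomization (Theorem 3), and the use of merit values above the initial one (Proposition 4.1). The first two remain necessary with inexact vector evaluations, when $\kappa$ is at least the stated power of $1/\delta$.

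Our lower bounds do not cover exact vector evaluations, or errors much smaller than $1/\kappa$. In that regime we have only Proposition 4.2. We also do not claim that the factor $n\kappa^2$ in (13) is optimal. Finally, the constants in (6) were chosen for the analysis and are too large for direct use, and we report no numerical experiments.
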